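# Function states are optimal agnostic quantum datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

Caro, Naik and Slote showed that several properties of a Boolean function $f$ can be tested from few copies of the function state $|f\rangle\propto\sum_x|x,f(x)\rangle$. They asked whether another quantum dataset, not tailored to the property, could do better. We formalize "not tailored" as follows. An encoding of $(n+2)$-bit functions $F$ is *agnostic* for a decision problem on $n$-bit functions if it allows the problem to be solved on $F\circ\pi$, for any injection $\pi$ announced after encoding. The encoder knows the problem and all of $F$.

**Function states are optimal.** Suppose a problem has an agnostic dataset of $m\le c2^n$ qubits, where $c>0$ is an absolute constant. We show that it can be solved from $O(m)$ function states. So for testing any property at constant accuracy, no agnostic dataset saves more than a factor $O(n)$ in qubits over function states. This factor is sometimes attained.

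**Quantum advantage over every classical agnostic dataset.** With public randomness, the smallest classical agnostic dataset has $\Theta(\min\{\mathsf S,2^n\})$ bits, where $\mathsf S$ is the sample complexity. For example, monotonicity testing at small constant accuracy has agnostic datasets of $O(n^2)$ qubits, while classical ones need $2^{\Omega(\sqrt n)}$ bits.

**Property testing without spare room.** For property testing the two extra input bits can be removed, provided the dataset supports every relabeling of the domain and XOR with any known function. After a loss in the distance parameters, the number of copies or samples is linear in $m$ for tolerant testing and polynomial in $m$ for standard testing.

All results concern the amount of data, not running time.

## 1 Introduction

A passive tester works from data collected before the question was known. Classically this data is a list of random samples $(x,f(x))$. Caro, Naik and Slote [CNS24] proposed storing copies of $|f\rangle=2^{-n/2}\sum_x|x,f(x)\rangle$ instead. This helps enormously for some properties, such as monotonicity. It fails for others: 3-fold intersection detection takes $O(1)$ queries but $\Omega(2^{n/2})$ copies.

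Both findings concern particular data formats. A better quantum encoding might remove the failures, and a better classical sketch might remove the advantages. The outlook of [CNS24] poses the first possibility as a *compression game*, in which one sees a long list of questions, prepares a dataset, and is then asked one question from the list. This work addresses both possibilities.

> *Among datasets not tailored to the eventual question, how far are function states and random samples from the best?*

The list must be constrained, since a single question can be served by storing its answer. We require closure under relabeling of the domain. Let $\mathcal P$ be a decision problem on $n$-bit functions. Take the question "what is the answer to $\mathcal P$ on the first quarter of the truth table of $F$?" and include all its relabelings. The resulting list asks about $F\circ\pi$ for every injection $\pi:\{0,1\}^n\to\{0,1\}^{n+2}$. In other words, the analyst decides later which records to study and how to index them.

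We call a dataset *agnostic* for $\mathcal P$ if it serves this list. Let $\mathsf{QD}(\mathcal P)$ and $\mathsf{CD}(\mathcal P)$ be the least numbers of qubits and of bits in such a dataset. Let $\mathsf Q(\mathcal P)$ and $\mathsf S(\mathcal P)$ be the numbers of function states and of uniform samples needed to solve $\mathcal P$.

**Remark.** For general problems some spare room in the domain is necessary. One bit records the parity of the truth table under all bijective relabelings, yet this parity requires $\Omega(2^n)$ quantum queries [BBC+01].

### 1.1 Function states are optimal

**Theorem 1.** *For every decision problem $\mathcal P$ on $n$-bit functions,*
$$\Omega\big(\min\{\mathsf Q(\mathcal P),2^n\}\big)\le \mathsf{QD}(\mathcal P)\le O\big(n\,\mathsf Q(\mathcal P)\big),$$
*with absolute constants. The lower bound holds even if the encoder and the analyst share entanglement.*

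For testing at constant accuracy, $\mathsf Q\le\mathsf S=O(2^n)$, so the minimum can be dropped. Every copy lower bound for such a problem therefore applies to all agnostic datasets. The factor $n$ is the size of one function state, and it cannot be removed (Section 4.3).

Theorem 1 is proved in Section 3 by a simulation. Function states reproduce everything the analyst sees, including the dataset itself. There are three steps.

1. After averaging over some unused records, the *square root* of the dataset's density matrix has average Fourier degree $O(m)$.
2. The random relabeling makes its Fourier weights symmetric. The analyst's view then has a purification $\sum_S\sqrt{P(S)}\,y_S|S\rangle$, where $y$ is the truth table in $\pm1$ form and $P(S)$ depends only on $|S|$.
3. Copies of a function state have the same form, but $T$ copies spread $|S|$ over a window of width only about $\sqrt T$. Discarding more unused records narrows $P$ to width $O(\sqrt m)$. A random walk coupling then converts $O(m)$ copies into the required state.

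### 1.2 Quantum advantage over every classical agnostic dataset

**Theorem 2.** *For every decision problem $\mathcal P$ on $n$-bit functions, with public randomness allowed,*
$$\mathsf{CD}(\mathcal P)=\Theta\big(\min\{\mathsf S(\mathcal P),2^n\}\big).$$

This is proved in Section 4. We start from the same square root and build an estimator of the analyst's acceptance probability from $O(m)$ samples.

Theorems 1 and 2 show that, at constant accuracy, a property has agnostic datasets of $\mathrm{poly}(n)$ qubits exactly when it is testable from $\mathrm{poly}(n)$ function states. The same holds for bits and samples. Table 1 gives examples.

| Problem | Qubits | Bits | Copy and sample bounds used |
|---|---|---|---|
| Monotonicity | $\Omega(n)$, $O(n^2)$ | $2^{\Omega(\sqrt n)}$ | $\mathsf Q=\Theta(n)$ [Nai26], $\mathsf S=2^{\Omega(\sqrt n)}$ [Bla24] |
| $k$-juntas, $k\le n/2$ | $O(kn)$ | $\Omega(2^{k/2})$ | $\mathsf Q=O(k)$ [AS07], $\mathsf S=\Omega(2^{k/2})$ [AHW16] |
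| 3-fold intersection | $\Omega(2^{n/2})$ | $\Omega(2^{n/2})$ | $\mathsf Q=\Omega(2^{n/2})$ [CNS24] |

**Table 1: Size of the smallest agnostic dataset.** The accuracy is a sufficiently small constant.

### 1.3 Property testing without spare room

Another natural list keeps the domain fixed and uses all the symmetries of the distance between functions. Call an encoding of $n$-bit functions $F$ *isometry-agnostic* for a problem if it allows the problem to be solved on $(F\circ\pi)\oplus h$, for any permutation $\pi$ of $\{0,1\}^n$ and any Boolean function $h$ announced later.

**Theorem 3.** *Let $\mathcal P$ be a nonempty property of $n$-bit functions.*

*(i) Suppose an $m$-qubit dataset is isometry-agnostic for deciding whether the distance to $\mathcal P$ is at most $\varepsilon_1$ or at least $\varepsilon_2>\varepsilon_1$. Then for $0<\gamma\le1/2$, $O(m/\gamma^2)$ function states decide whether the distance is at most $\varepsilon_1-\gamma$ or at least $\varepsilon_2+\gamma$.*

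*(ii) Suppose an $m$-qubit dataset is isometry-agnostic for $\varepsilon$-testing $\mathcal P$, where $0<\varepsilon\le 1/2$. Then $\mathcal P$ can be $2\varepsilon$-tested from $O(m^5/\varepsilon^4)$ function states.*

*In both parts, if the dataset is classical then function states can be replaced by samples.*

The proof, in Section 5, creates spare room by overwriting a few entries with random bits. A standard tester may reject a member of $\mathcal P$ after this change. We show that the members for which this happens form only $2^{O(m)}$ clusters, which a few samples can recognize.

### 1.4 Outlook and future directions

**Running time.** Our simulations need not be efficient. Other datasets could still permit faster testing.

**Other lists.** Can Theorem 3(ii) be made linear in $m$? We also do not treat lists that have neither spare room nor XOR shifts, or lists with less symmetry, such as affine relabelings alone.

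**Quantum properties.** Are Choi states optimal datasets, in a similar sense, for testing unitaries?

### 1.5 Related work

**Passive testing.** The quantum model and the compression game come from [CNS24]. Naik [Nai26] determined the copy complexity of monotonicity. For classical samples see [AHW16, Bla24]. These works fix the format of the data.

**One-way communication.** An agnostic dataset is a one-way protocol in which Alice holds $F$ and Bob holds $\pi$. The closest earlier results concern Boolean hidden matching [GKK+07] and its generalizations [VY11, SWY12, DM20, CGSV21]. Most recently, Bun, Doriguello, Kallaugher and Voronova [BDKV26] showed that sign degree governs the classical and quantum complexity of hidden partition problems, as conjectured in [DM20]. These problems apply a fixed constraint to many small hidden blocks, and the last row of Table 1 is of the same kind. Theorems 1 and 2 assume no structure on the problem.

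In this generality they are lifting theorems. Earlier lifting theorems relate communication to queries [GPW17, MSS22] or to linear sketches [HLY19]. To our knowledge, none relates it to copies or samples.

**Techniques.** Several ingredients are borrowed.

- Lee, Raghavendra and Steurer [LRS15] replace high-entropy objects by squares of low-degree functions.
- Lemma 2.3 combines entropy under random restriction, as in [Sam16], with the comparison of information and Hellinger distance, as in [BJKS04].
- Lemma 2.2 uses the pattern matrix construction [She11].
- Converting states by convolving their weights is standard in the theory of reference frames [GS08].
- That loss limits coherence between particle numbers is familiar from metrology [EMD11].

## 2 Agnostic datasets have low degree

### 2.1 Defining agnostic datasets

We identify a function $f$ on $N$ points with the string $y\in\{\pm1\}^N$ given by $y_i=(-1)^{f(i)}$. Function states and samples are defined in the same way for every $N$. Products of strings are entrywise, $y_S=\prod_{i\in S}y_i$, and $(x\circ\pi)_i=x_{\pi(i)}$. Fourier coefficients of scalar- or matrix-valued functions are $\hat v(S)=\mathbb E_w[v(w)w_S]$. For matrices, $\|\cdot\|_2$ is the Frobenius norm.

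A *decision problem* is a pair of disjoint nonempty sets of functions, the yes- and no-instances. Solving it means answering correctly on each instance with probability at least $2/3$. In $\varepsilon$-testing, the no-instances are the functions at relative distance at least $\varepsilon$ from the property.

**Definition 2.1.** An *$m$-qubit dataset*, $m\ge1$, assigns an $m$-qubit state to each function $F$ and each value of a finite public random string. It is *classical* if all these states are diagonal. A dataset for $(n+2)$-bit functions is *agnostic for $\mathcal P$* if, for each injection $\pi:\{0,1\}^n\to\{0,1\}^{n+2}$, some measurement solves $\mathcal P$ on $F\circ\pi$ for every $F$ such that $F\circ\pi$ is an instance. The measurement may depend on the random string.

Write $\rho_F$ for the analyst's whole state, including the random string. By Holevo's bound, it has mutual information at most $m$ with a random $F$. With shared entanglement the bound is $2m$. The lower bounds in Theorems 1 and 2 use nothing else about its size.

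Accordingly, say that an encoding $x\mapsto\rho_x$ of $\{\pm1\}^L$ into a register $\mathsf R$ has *information at most $m$* if $I(X:\mathsf R)\le m$ for uniform $X$. Its *view* of $y\in\{\pm1\}^N$ is
$$\sigma_y=\mathbb E_{\pi,x}\big[\,|\pi,z\rangle\langle\pi,z|\otimes\rho_x\,\big],\qquad z=y\cdot(x\circ\pi),$$
where $x$ and the injection $\pi:[N]\to[L]$ are uniform and independent.

**Lemma 2.2.** *Let $N=2^n$ and $L=2N$. An $m$-qubit agnostic dataset for $\mathcal P$ gives an encoding with information at most $m$ (or $2m$ with entanglement) such that a fixed measurement of $\sigma_y$ solves $\mathcal P$ on $y$. A classical dataset gives a classical encoding.*

*Proof.* Identify $\{0,1\}^{n+2}$ with $[L]\times\{\pm1\}$. Let $\rho_x$ be the dataset of $F_x(l,s)=sx_l$. Given $(\pi,z)$, use the measurement for the injection $i\mapsto(\pi(i),z_i)$. The composition of $F_x$ with this injection is $z\cdot(x\circ\pi)=y$. ∎

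### 2.2 From little information to low degree

For an injection $\tau:[r]\to[L]$ and $w\in\{\pm1\}^r$, put
$$v_\tau(w)=\big(\mathbb E[\rho_x\mid x\circ\tau=w]\big)^{1/2},\qquad p(A)=\mathbb E_\tau\|\hat v_\tau(A)\|_2^2\quad(A\subseteq[r]).$$
Since $\|v_\tau(w)\|_2=1$, Parseval's identity makes $p$ a probability distribution. Since $\tau$ is uniform, $p$ is *symmetric*: $p(A)$ depends only on $|A|$.

**Lemma 2.3.** *If the encoding has information at most $m$ and $1\le r\le L$, then*
$$\mathbb E_{A\sim p}|A|\le\frac{rm}{L-r+1}.$$

*Proof.* Extend $\tau$ to a uniform permutation of $[L]$, and set
$$\delta_s=\mathbb E_\tau\, I\big(X_{\tau(s)}:\mathsf R\mid X_{\tau(1)},\dots,X_{\tau(s-1)}\big).$$
The chain rule gives $\sum_s\delta_s\le m$. The bits of $X$ are independent, so
$$\delta_s=\mathbb E_\tau\, I\big(X_{\tau(s)}:\mathsf R\,X_{\tau(1)}\cdots X_{\tau(s-1)}\big).$$
By data processing and the symmetry of $\tau$, this is nondecreasing in $s$. Hence $\delta_r\le m/(L-r+1)$.

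Fix $\tau$ and $w'\in\{\pm1\}^{r-1}$. Write $v_\pm=v_\tau(w',\pm1)$ and $\bar\rho=(v_+^2+v_-^2)/2$. By Fact A.1, the information about the $r$th bit given $w'$ is
$$\tfrac12\sum_\pm D(v_\pm^2\|\bar\rho)\ \ge\ \tfrac12\sum_\pm\|v_\pm-\bar\rho^{1/2}\|_2^2\ \ge\ \Big\|\frac{v_+-v_-}2\Big\|_2^2 .$$
Averaging over $\tau$ and $w'$ gives $\delta_r\ge\sum_{A\ni r}p(A)$. By symmetry, this sum equals $\mathbb E|A|/r$. ∎

## 3 Simulating a dataset from function states

The main result of this section is the following.

**Theorem 3.1 (Simulation).** *For each $\eta\in(0,1)$ there is a constant $C_\eta$ with this property. Let $0<\gamma\le1$, $L\ge(1+\gamma)N$ and $1\le m\le\gamma N/C_\eta$. For every encoding of $\{\pm1\}^L$ with information at most $m$, there is a channel that, for every $y\in\{\pm1\}^N$, turns at most $C_\eta m/\gamma^2$ copies of the function state of $y$ into a state within trace distance $\eta$ of $\sigma_y$.*

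### 3.1 Preparing symmetric states

For a distribution $P$ on subsets of $[N]$, define
$$|P;y\rangle=\sum_S\sqrt{P(S)}\,y_S\,|S\rangle .$$
Let $P*Q$ be the law of the symmetric difference of independent samples from $P$ and $Q$. We use three observations. All isometries below are independent of $y$.

**(a)** We have $\langle P;y|Q;y\rangle=\sum_S\sqrt{P(S)Q(S)}\ge1-d_{\rm TV}(P,Q)$. So these states have trace distance at most $\sqrt{2d_{\rm TV}(P,Q)}$.

**(b)** The states $|P*Q;y\rangle$ and $|P;y\rangle|Q;y\rangle$ can be converted into each other. The first is sent to the second by the isometry
$$|S\rangle\mapsto\sum_{A\triangle B=S}\sqrt{\frac{P(A)Q(B)}{(P*Q)(S)}}\,|A\rangle|B\rangle,$$
extended by $|S\rangle\mapsto|S\rangle|\emptyset\rangle$ outside the support of $P*Q$.

**(c)** Let $W(\emptyset)=1/2$ and $W(\{i\})=1/(2N)$. A Hadamard gate on the label qubit turns the function state into
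$$\frac1{\sqrt{2N}}\sum_i|i,0\rangle+\frac1{\sqrt{2N}}\sum_iy_i|i,1\rangle,$$
which is isometric to $|W;y\rangle$. By (b), $t$ copies are equivalent to $|W^{*t};y\rangle$.

Here $W^{*t}$ is the law of the lazy random walk on the hypercube after $t$ steps.

**Lemma 3.2.** *If $P,P'$ are symmetric and $t\ge1$, then for independent $S\sim P$ and $S'\sim P'$,*
$$d_{\rm TV}(P*W^{*t},P'*W^{*t})\le\frac{\mathbb E\,\big||S|-|S'|\big|}{\sqrt t}.$$

*Proof.* By convexity and the triangle inequality, it suffices to treat the uniform distributions on $k$-sets and on $(k+1)$-sets. Both remain symmetric under the walk, so only the sizes need to be coupled.

We use a standard coupling of lazy chains [LP17]. Until the sizes meet, a fair coin selects one walk to flip a uniform coordinate while the other stays put. If the sizes are $a>a'$, their gap changes by $\pm1$, and it increases with probability
$$\tfrac12(1-a/N)+\tfrac12(a'/N)\le\tfrac12 .$$
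So the chance of not meeting within $t$ steps is at most the chance that a simple random walk started at $1$ avoids $0$ for $t$ steps. That chance is $2^{-t}\binom t{\lfloor t/2\rfloor}\le1/\sqrt t$. ∎

**Lemma 3.3.** *Let $P$ be symmetric, $0\le\kappa\le N/4$, and $\Delta=\mathbb E_{S\sim P}\big||S|-\kappa\big|$. For every integer $t\ge1$, at most $4\kappa+t$ function states suffice to prepare $|P;y\rangle$ within trace distance*
$$\Big(\frac{2(\Delta+1+2\sqrt\kappa)}{\sqrt t}\Big)^{1/2}.$$

*Proof.* The mean size of $S'\sim W^{*s}$ is $\mu_s=\frac N2\big(1-(1-1/N)^s\big)$, and $\mu_{s+1}-\mu_s=\frac12-\mu_s/N$. Let $s$ be the largest integer with $\mu_s\le\kappa$. All earlier increments are at least $1/4$, so $s\le4\kappa$. Also $\kappa-\mu_s\le1/2$.

Changing one step of the walk changes $|S'|$ by at most $2$, so the Efron–Stein inequality gives $\operatorname{Var}|S'|\le s$. Therefore
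$$\mathbb E\,\big||S|-|S'|\big|\le\Delta+1+2\sqrt\kappa .$$

From $s+t$ copies, prepare $|W^{*s}*W^{*t};y\rangle$. By Lemma 3.2 and (a), it is within the stated distance of $|P*W^{*t};y\rangle$. Apply the isometry in (b) for the pair $P,W^{*t}$ and discard the second register. ∎

### 3.2 The simulation

*Proof of Theorem 3.1.* Let $b=\lceil\gamma N/2\rceil$ and $r=N+b\le2N$. Then $L-r+1>\gamma N/2$, so $r\le L$, and Lemma 2.3 gives
$$\mathbb E_{A\sim p}|A|\le4m/\gamma.\tag{1}$$

**Purifying the view.** Write $|v\rangle=\sum_{i,j}v_{ij}|i\rangle|j\rangle$ for a matrix $v$. Tracing out the second factor leaves $vv^\dagger$. Consider the unit vector
$$|\Psi_y\rangle\ \propto\sum_{\tau}\ \sum_{z\in\{\pm1\}^N}\ \sum_{u\in\{\pm1\}^b}|\tau\rangle|z\rangle|u\rangle|v_\tau(yz,u)\rangle,$$
where $\tau$ ranges over injections $[r]\to[L]$.

Let $\Lambda$ be the channel that measures $\tau$ and $z$, replaces $\tau$ by $\pi=\tau|_{[N]}$, and discards both $u$ and the second factor of $|v_\tau\rangle$. Its output on $|\Psi_y\rangle$ is a uniform pair $(\pi,z)$ together with the state $\mathbb E[\rho_x\mid x\circ\pi=yz]$. This is exactly $\sigma_y$.

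Let $|\chi_S\rangle=2^{-N/2}\sum_zz_S|z\rangle$, and define $|\chi_U\rangle$ on the $u$ register in the same way. Expanding $v_\tau$ gives
$$|\Psi_y\rangle\ \propto\sum_{S\subseteq[N]}\ \sum_{U\subseteq[r]\setminus[N]}y_S\sum_\tau|\tau\rangle|\chi_S\rangle|\chi_U\rangle|\hat v_\tau(S\cup U)\rangle .$$
Terms with different $(S,U)$ are orthogonal. After normalization they have squared norms $p(S\cup U)$, and they depend on $y$ only through the sign $y_S$.

**Narrowing the size distribution.** Since $\Lambda$ discards the $u$ register, we may first measure $\ell=|U|$ on it without changing the output.

Draw $S\cup U$ from $p$, and let $P_\ell$ be the law of $S$ given $|U|=\ell$. This law is symmetric. The measurement outcome has the law of $|U|$, whatever $y$ is. The state after outcome $\ell$ is the image of $|P_\ell;y\rangle$ under an isometry independent of $y$.

Put $\kappa_\ell=\ell N/b$. Given $k=|S\cup U|$, the variable $\ell$ is hypergeometric, with mean $kb/r$ and variance at most $kb/r$. Also $|S|-\kappa_\ell=k-\ell r/b$. Using (1) and $r/b\le4/\gamma$, we obtain
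$$\mathbb E\,\kappa_\ell\le\frac{4m}\gamma,\qquad\mathbb E\,(|S|-\kappa_\ell)^2\le\frac rb\,\mathbb E\,k\le\frac{16m}{\gamma^2}.\tag{2}$$

**The channel.** Draw $\ell$. If $\kappa_\ell>8m/(\eta\gamma)$, output a fixed state. By (2) this has probability at most $\eta/2$.

Otherwise $\kappa_\ell\le N/4$, provided $C_\eta\ge32/\eta$. Prepare $|P_\ell;y\rangle$ by Lemma 3.3 with $\kappa=\kappa_\ell$, apply the isometry for outcome $\ell$, and apply $\Lambda$.

Let $\Delta_\ell$ be the quantity $\Delta$ of Lemma 3.3 for $P_\ell$ and $\kappa_\ell$. By (2),
$$\mathbb E\big[\Delta_\ell+1+2\sqrt{\kappa_\ell}\big]\le9\sqrt m/\gamma .$$
By Jensen's inequality the total error is at most
$$\frac\eta2+\Big(\frac{18\sqrt m}{\gamma\sqrt t}\Big)^{1/2}.$$
This is at most $\eta$ for $t=\lceil72^2m/(\eta^4\gamma^2)\rceil$. The channel uses at most $t+32m/(\eta\gamma)$ copies. ∎

*Proof of Theorem 1.* Take an $m$-qubit agnostic dataset. If $m>c2^n$ for a small absolute constant $c$, the lower bound is immediate. Otherwise combine Lemma 2.2 with Theorem 3.1, taking $\gamma=1$ and $\eta=1/12$. This solves $\mathcal P$ with probability at least $7/12$ from $O(m)$ copies, and a constant number of repetitions restores $2/3$.

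For the upper bound, store $O(\mathsf Q(\mathcal P))$ copies of $|F\rangle$, each on $n+3$ qubits. Given $\pi$, measure whether the input register of each copy lies in the image of $\pi$. With probability $1/4$ it does, and relabeling then gives $|F\circ\pi\rangle$. With high probability there are enough successes to run an amplified algorithm for $\mathcal P$. ∎

## 4 Replacing a classical dataset by samples

For a classical encoding, the view is a distribution on triples $(\pi,z,a)$, where $a$ is the content of $\mathsf R$. We show that samples can estimate any bounded statistic of it.

**Theorem 4.1.** *For each $\eta\in(0,1)$ there is a constant $C_\eta$ with this property. Let $0<\gamma\le1$, $L\ge(1+\gamma)N$ and $1\le m\le\gamma N/C_\eta$. Fix a classical encoding with information at most $m$ and a function $M(\pi,z,a)\in[-1,1]$. There is an algorithm that, for every $y$, estimates $\mathbb E_{\sigma_y}M$ within $\eta$, with probability at least $1-\eta$, from at most $C_\eta m/\gamma$ uniform samples of $y$.*

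By Lemma 2.3, the probabilities in the view are close to squares of low-degree polynomials. The next lemma handles one such square. In it, $\|v\|^2=\mathbb E_wv(w)^2$.

**Lemma 4.2.** *Let $d\ge1$ and $200d\le T\le N/2$. Let $v:\{\pm1\}^N\to\mathbb R$ have degree at most $d$, let $|M(\tau,z)|\le1$, and put*
$$\psi(y)=\mathbb E_{\tau\in S_N,\,z}\big[M(\tau,z)\,v((yz)\circ\tau)^2\big].$$
*There is an estimator $\tilde\psi(J,y|_J)$ such that, for every $y$ and a uniform $T$-subset $J$ of $[N]$,*
$$\mathbb E_J\tilde\psi=\psi(y),\qquad\operatorname{Var}_J\tilde\psi\le\frac{200d}T\,\|v\|^4 .$$

We prove the lemma in the next two subsections.

### 4.1 The estimator: construction

For $|U|\le T$, let $I_U(J)=\mathbf 1[U\subseteq J]/\Pr[U\subseteq J]$. For $|S|,|S'|\le d$, define
$$\omega_{S,S'}(J)=\sum_{H\subseteq S\cap S'}2^{|H|}(-1)^{|S\cap S'|-|H|}\,I_{(S\triangle S')\cup H}(J).$$
This weight has mean $(2-1)^{|S\cap S'|}=1$, and it vanishes unless $S\triangle S'\subseteq J$. The simpler weight $I_{S\triangle S'}$ also has these two features. The extra terms count an element of $S\cap S'$ once for each factor of $v$, which lets the variance calculation factorize.

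The function
$$G_w(J)=\sum_{S,S'}\hat v(S)\hat v(S')\,w_{S\triangle S'}\,\omega_{S,S'}(J)$$
has mean $v(w)^2$ and depends on $w$ only through $w|_J$. Hence
$$\tilde\psi=\mathbb E_{\tau,z}\big[M(\tau,z)\,G_{(yz)\circ\tau}(\tau^{-1}J)\big]$$
is unbiased and depends on $y$ only through $y|_J$.

### 4.2 The estimator: variance

Fix $y$. We use the spaces $V_j$ and the constants $\nu_j$ of Fact A.2. Let $\Pi_j$ be the projection onto $V_j$, so that $\operatorname{Var}\tilde\psi=\sum_{j\ge1}\|\Pi_j\tilde\psi\|^2$. Every set $U$ occurring in $G_w$ has size at most $2d$. By (8), the terms with $j>2d$ vanish. Fix $1\le j\le2d$.

**Averaging over permutations.** The string $w=(yz)\circ\tau$ is uniform and independent of $\tau$. For a unit vector $c\in V_j$, Cauchy–Schwarz and Schur orthogonality give
$$|\langle c,\tilde\psi\rangle|\le\mathbb E_w\Big(\mathbb E_\tau\langle c,G_w\circ\tau^{-1}\rangle^2\Big)^{1/2}=\frac{\mathbb E_w\|\Pi_jG_w\|}{\sqrt{\dim V_j}}.$$
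We will find a vector $g(w)=(g_A(w))_{|A|=j}$ such that $\langle c,G_w\rangle=\sum_Ac_Ag_A(w)$ for all $c\in V_j$. Writing $|g(w)|$ for its Euclidean norm, (7) then yields
$$\|\Pi_j\tilde\psi\|\le\frac{\mathbb E_w|g(w)|}{\sqrt{\nu_j\dim V_j}}.\tag{3}$$

**Computing $g$.** Let $\theta\sim\mathrm{Beta}(N-T-j+1,\,j)$ and $\delta=1-\theta$. The moments of $\theta$ satisfy $\mathbb E\,\theta^{T-k}=(N-T)_j/(N-k)_j$ for $0\le k\le T$, where $(a)_j$ is the falling factorial. So (8) becomes
$$\langle c,I_U\rangle=\mathbb E_\theta\,\theta^{T-|U|}\sum_{A\subseteq U}c_A .$$

Insert this in $\omega_{S,S'}$, and fix $A$ and $\theta$. Apart from the common factor $\theta^T$, the sum over $H$ is a product over coordinates $i$. Let $\alpha=\mathbf 1[i\in S]$ and $\beta=\mathbf 1[i\in S']$. For $\alpha+\beta=0,1,2$, the factor of coordinate $i$ is respectively

- $1,\ \theta^{-1},\ 2\theta^{-1}-1$ if $i\notin A$, which equals $\theta^{-\alpha-\beta}(1-\delta^2\alpha\beta)$;
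- $0,\ \theta^{-1},\ 2\theta^{-1}$ if $i\in A$, which equals $\theta^{-\alpha-\beta}(\alpha+\beta-2\delta\alpha\beta)$.

Set $u_C(w)=\sum_{S\supseteq C}\theta^{-|S|}\hat v(S)w_S$. Expanding the product shows that we can take
$$g_A=\mathbb E_\theta\,\theta^T\sum_{A_1\sqcup A_2\sqcup A_3=A}\ \sum_{B\cap A=\emptyset}(-2\delta)^{|A_3|}(-\delta^2)^{|B|}\,u_{A_1\cup A_3\cup B}\;u_{A_2\cup A_3\cup B}.$$

**Bounding $g$.** Put $\zeta=j/(2d)\le1$. Fix $\theta$ and disjoint sets $A_3,B$, and write $C=A_3\cup B$. Consider the vector whose entry at a $j$-set $A$ containing $A_3$ and avoiding $B$ is
$$\sum_{A_1\sqcup A_2=A\setminus A_3}u_{A_1\cup C}\,u_{A_2\cup C},$$
and whose other entries are zero. Each entry has at most $2^j$ terms. By Cauchy–Schwarz, the norm of this vector is at most
$$2^{j/2}\Bigg(\sum_{\substack{A_1,A_2\subseteq[N]\setminus C\\|A_1|+|A_2|\le j}}u_{A_1\cup C}^2\,u_{A_2\cup C}^2\Bigg)^{1/2}\le\Big(\frac2\zeta\Big)^{j/2}\sum_{A'\subseteq[N]\setminus C}\zeta^{|A'|}u_{A'\cup C}^2 .$$

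Now apply the triangle inequality over $\theta,A_3,B$, and use $\mathbb E_wu_C^2=\sum_{S\supseteq C}\theta^{-2|S|}\hat v(S)^2$. Each element of $S$ lies in $A'$, in $A_3$, in $B$, or in none of them. Thus
$$\mathbb E_w|g(w)|\le\Big(\frac2\zeta\Big)^{j/2}\,\mathbb E_\theta\sum_S\hat v(S)^2\,\theta^{T-2|S|}\,(1+\zeta+2\delta+\delta^2)^{|S|}.$$
We have $1+\zeta+2\delta+\delta^2\le(1+\zeta)(1+\delta)^2\le e^\zeta\theta^{-2}$. Also $\theta^{T-4|S|}\le1$ for $|S|\le d$. Therefore
$$\mathbb E_w|g(w)|\le(2/\zeta)^{j/2}e^{\zeta d}\|v\|^2=(4ed/j)^{j/2}\|v\|^2.\tag{4}$$

Finally, since $T\le N/2$ and $j\le N/200$,
$$\nu_j\dim V_j=\binom Tj\,\frac{(N-T)_j}{(N-j)_j}\,\frac{N-2j+1}{N-j+1}\ \ge\ \Big(\frac Tj\Big)^j\cdot4^{-j}\cdot\frac12\ \ge\ \Big(\frac T{8j}\Big)^j.$$
With (3) and (4), this gives $\|\Pi_j\tilde\psi\|^2\le(32ed/T)^j\|v\|^4$. Since $32e<100$ and $T\ge200d$, the sum over $j\ge1$ is at most $(200d/T)\|v\|^4$. This proves Lemma 4.2. ∎

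### 4.3 From the estimator to the theorems

*Proof of Theorem 4.1.* Apply Lemma 2.3 with $r=N$. The matrix $v_\pi(w)$ is diagonal, with entries $v_{\pi,a}(w)$, and
$$\mathbb E_{\sigma_y}M=\mathbb E_{\pi,z}\sum_aM(\pi,z,a)\,v_{\pi,a}(yz)^2.$$
Let $v'_{\pi,a}$ be the part of $v_{\pi,a}$ of degree at most $d=\lceil16m/(\gamma\eta^2)\rceil$. By Markov's inequality, the discarded Fourier weight, summed over $a$ and averaged over $\pi$, is at most $m/(\gamma d)$. By Cauchy–Schwarz, replacing $v$ with $v'$ changes the expectation by at most $2\sqrt{m/(\gamma d)}\le\eta/2$.

Write $\pi=\pi_0\circ\tau^{-1}$, with $\pi_0$ a uniform injection and $\tau$ uniform in $S_N$. Then $v'_{\pi,a}(w)=v'_{\pi_0,a}(w\circ\tau)$. Take $T=\lceil1600d/\eta^3\rceil$, which is at most $N/2$ when $C_\eta$ is large. Apply Lemma 4.2 to each pair $(\pi_0,a)$, always with the same set $J$. Sum the estimators over $a$ and average over $\pi_0$.

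By the triangle inequality in $L^2$, the result has standard deviation at most
$$\sqrt{200d/T}\;\mathbb E_{\pi_0}\sum_a\|v'_{\pi_0,a}\|^2\le\sqrt{200d/T}.$$
By Chebyshev's inequality it is within $\eta/2$ of its mean, except with probability $\eta/2$.

Take $J$ to be the first $T$ distinct sample points. The expected number of samples needed is at most $2T$. So $\lceil4T/\eta\rceil$ samples suffice, except with probability $\eta/2$. ∎

*Proof of Theorem 2.* Take an $m$-bit agnostic dataset. As before we may assume $m\le c2^n$. By Lemma 2.2, some statistic of the view with values in $[0,1]$ has mean at least $2/3$ on yes-instances and at most $1/3$ on no-instances. Theorem 4.1, with $\gamma=1$ and $\eta=1/12$, separates these cases from $O(m)$ samples.

Conversely, store the values of $F$ at $O(\mathsf S(\mathcal P))$ public random points. Those in the image of $\pi$ are uniform samples of $F\circ\pi$. One can also store the whole truth table. ∎

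**Remark (Both bounds in Theorem 1 are attained).** Distinguishing the two constant functions has $\mathsf Q=\mathsf{QD}=1$.

For the upper bound, consider deciding whether $f(x,0)=f(x,1)$ for all $x$ or for no $x$. Fourier sampling gives $\mathsf Q=O(1)$, and the birthday bound gives $\mathsf S=\Omega(2^{n/2})$. An $m$-qubit state can be described to constant accuracy with $2^{O(m)}$ bits, so $\mathsf{CD}\le2^{O(\mathsf{QD})}$. Theorem 2 now forces $\mathsf{QD}=\Omega(n)$.

## 5 Property testing without spare room

Let $N=2^n$, and fix an $m$-qubit isometry-agnostic dataset $x\mapsto\rho_x$. In this section, "copies" means samples if the dataset is classical.

Choose a uniform permutation $\pi$ and a uniform string $z$, and define $x$ by $x\circ\pi=yz$. Let $\phi(y)$ be the probability that the measurement for $(\pi,z)$ accepts $\rho_x$. Since $z\cdot(x\circ\pi)=y$, we have $\phi\ge2/3$ on yes-instances and $\phi\le1/3$ on no-instances.

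For $E\subseteq[N]$, let $y^E$ be $y$ with its entries in $E$ replaced by fresh uniform signs. Write $\chi(y)=\prod_iy_i$.

### 5.1 Tolerant testing

**Lemma 5.1.** *For each $\eta>0$ there is a constant $C$ with this property. If $Cm\le\gamma N\le|E|\le N/2$, then $\mathbb E\,\phi(y^E)$ and $\mathbb E[\chi(y^E)\phi(y^E)]$ can be estimated within $\eta$, with probability at least $1-\eta$, from $Cm/\gamma^2$ copies.*

*Proof.* Append the bit $\chi(x)$ to the dataset, so its information is at most $m+1$. The experiment defining $\phi(y^E)$ can be run by drawing $(\pi,x)$ uniformly and setting $z=y^E\cdot(x\circ\pi)$.

Then $z|_E$ is uniform and independent of $(\pi,x)$. Also $\pi|_E$ is a uniform bijection onto the points unused by the rest of $\pi$. So the analyst's state can be generated from the view of $y|_{[N]\setminus E}$, with $L=N\ge(1+\gamma)(N-|E|)$. The sign $\chi(y^E)=\chi(z)\chi(x)$ can be read from that state.

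Each copy for $y$ yields one for $y|_{[N]\setminus E}$ with probability at least $1/2$. In the quantum case, apply Theorem 3.1 a constant number of times and average the outcomes. In the classical case, apply Theorem 4.1. ∎

*Proof of Theorem 3(i).* If $\gamma N=O(m)$, use Fact A.5 to learn $y$ within distance $\gamma$. This takes $O(N\log(2/\gamma))=O(m/\gamma^2)$ samples and decides the problem.

Otherwise fix $E$ of size $\lfloor\gamma N\rfloor$. Passing from $y$ to $y^E$ changes the distance to $\mathcal P$ by at most $\gamma$. So $\mathbb E\,\phi(y^E)$ is at least $2/3$ in one case and at most $1/3$ in the other. Apply Lemma 5.1 with parameter $\gamma/2$. ∎

### 5.2 Standard testing

For $\lambda\in[0,1]$, let $\mathcal N_\lambda g(y)=\mathbb E\,g(y^E)$, where $E$ contains each coordinate independently with probability $1-\lambda$. This operator multiplies the degree-$k$ part $g^{=k}$ by $\lambda^k$.

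The dataset may record the parity of the truth table, so we treat the two parities separately. For $s=\pm1$, put $\phi_s=(1+s\chi)\phi$, which takes values in $[0,2]$.

Set $K=\lceil C_1m/\varepsilon\rceil$ and $\gamma=1/(1000K^2)$, where $C_1$ is a large absolute constant. We may assume $\gamma N\ge C_1m$. Otherwise Fact A.5 gives a tester with $O(m/\gamma^2)$ samples.

**Lemma 5.2.** *Let $Y$ be a set of at least $2^{C_1m}$ strings with $\chi(y)=s$, whose pairwise relative distances lie in $[\varepsilon/2,1-\varepsilon/2]$. Then*
$$\big|\mathbb E_{y\in Y}[\mathcal N_{1-\gamma}\phi_s(y)-\phi(y)]\big|\le1/20.$$

*Proof.* Put $a_k=\mathbb E_{y\in Y}\phi^{=k}(y)$, $\bar y_S=\mathbb E_{y\in Y}y_S$ and $\beta_k=\mathbb E_{|S|=k}\,\bar y_S^2$. We first show that, for every set $\mathcal K$ of degrees,
$$\sum_{k\in\mathcal K}|a_k|\le2^{m/2}\max_{k\in\mathcal K}\sqrt{\beta_k}.\tag{5}$$
By the triangle inequality we may fix the public random string. The accepting operators $M_{\pi,z}$ then have Frobenius norm at most $2^{m/2}$. With $e_k=\operatorname{sgn}a_k$, Cauchy–Schwarz and Parseval's identity in $z$ give
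$$\sum_{k\in\mathcal K}|a_k|=\mathbb E_{\pi,z}\operatorname{tr}\Big[M_{\pi,z}\sum_{|S|\in\mathcal K}e_{|S|}\,\hat\rho(\pi S)\,\bar y_Sz_S\Big]\le2^{m/2}\Big(\sum_{|S|\in\mathcal K}\bar y_S^2\;\mathbb E_\pi\|\hat\rho(\pi S)\|_2^2\Big)^{1/2}.$$
The last expectation depends only on $|S|$, and $\sum_S\|\hat\rho(S)\|_2^2\le1$. This proves (5).

Next, $\beta_k=\mathbb E_{y,y'\in Y}\,\mathbb E_{|S|=k}(yy')_S$. For $K<k<N-K$, Fact A.3 gives $\beta_k\le1/|Y|+e^{-c_0\varepsilon K/2}$. So for large $C_1$, (5) implies
$$\sum_{K<k<N-K}|a_k|\le10^{-3},\qquad\sum_k|a_k|\le2^{m/2}.\tag{6}$$

On $Y$ we have $(s\chi\phi)^{=k}=\phi^{=N-k}$. Hence
$$h(\lambda):=\mathbb E_{y\in Y}\mathcal N_\lambda\phi_s(y)=\sum_ka_k(\lambda^k+\lambda^{N-k}),$$
and $h(\lambda)\in[0,2]$ for $\lambda\in[0,1]$. Compare $h$ with the polynomial $q(\lambda)=\sum_{k\le K}(a_k+a_{N-k})\lambda^k$, noting that $K<N/2$. By (6), $|q(1)-\mathbb E_Y\phi|\le10^{-3}$. For $0\le\lambda\le1-\gamma$,
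$$|h(\lambda)-q(\lambda)|\le2\cdot10^{-3}+2^{m/2}e^{-\gamma N/2}\le3\cdot10^{-3}.$$

Let $\Gamma=\max_{[0,1]}|q|$. Fact A.4 gives $\Gamma\le3+2K^2\gamma\Gamma$, so $\Gamma\le4$. Using it again, $|q(1)-q(1-\gamma)|\le8K^2\gamma=8\cdot10^{-3}$. The three errors add up to less than $1/20$. ∎

*Proof of Theorem 3(ii).* Call $y\in\mathcal P$ *fragile* if $\mathcal N_{1-\gamma}\phi_s(y)<0.6$ for $s=\chi(y)$. For each $s$, take a maximal set $Y_s$ of fragile strings of parity $s$ with pairwise distances in $[\varepsilon/2,1-\varepsilon/2]$. Since $\phi\ge2/3$ on $\mathcal P$, Lemma 5.2 forces $|Y_s|<2^{C_1m}$.

By maximality, the balls of radius $\varepsilon/2$ around these strings and their negations cover all fragile strings. Pick one fragile string from each ball that contains any. This gives a set $Z\subseteq\mathcal P$ of size $2^{O(m)}$ such that every fragile string is within $\varepsilon$ of $Z$.

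The tester makes two checks and accepts if either passes.

1. Using $O(m/\varepsilon^2)$ samples, estimate the distance from $y$ to every member of $Z$ within $\varepsilon/3$. Pass if some estimate is at most $3\varepsilon/2$.
2. Estimate $\mathcal N_{1-\gamma}\phi_s(y)$ within $1/20$ for both values of $s$. Pass if some estimate is at least $1/2$.

The first estimates are all accurate with probability at least $0.9$, by Hoeffding's inequality and a union bound. For the second, draw a constant number of sets $E$ as in the definition of $\mathcal N_{1-\gamma}$. As $\gamma N\ge C_1$, with high probability all of them satisfy $\gamma N/2\le|E|\le N/2$. Apply Lemma 5.1 to each and average. This succeeds with probability at least $0.9$ and uses $O(m/\gamma^2)=O(m^5/\varepsilon^4)$ copies.

Suppose all estimates are accurate. A fragile member of $\mathcal P$ passes the first check, and any other member passes the second. A string $y$ that is $2\varepsilon$-far from $\mathcal P$ fails the first, since $Z\subseteq\mathcal P$. It also fails the second. Indeed, $y^E$ is $\varepsilon$-far whenever $|E|\le\varepsilon N$, so
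$$\mathcal N_{1-\gamma}\phi_s(y)\le\tfrac13\big(1+(1-\gamma)^N\big)+2\Pr[|E|>\varepsilon N]\le\tfrac13(1+e^{-C_1})+\frac{2\gamma}\varepsilon\le0.4 .\qquad∎$$

## A Useful facts

**Fact A.1** (see [CL14])**.** For density operators $\rho,\sigma$, the relative entropy in nats satisfies
$$D(\rho\|\sigma)\ge-2\ln\operatorname{tr}(\sqrt\rho\sqrt\sigma)\ge\|\sqrt\rho-\sqrt\sigma\|_2^2 .$$
The same lower bounds therefore hold in bits.

**Fact A.2** (see [FM19])**.** Let $T\le N/2$. Under the uniform measure, the real functions on $T$-subsets $J$ of $[N]$ decompose orthogonally as $V_0\oplus\dots\oplus V_T$. The space $V_j$ is an absolutely irreducible representation of $S_N$ of dimension $\binom Nj-\binom N{j-1}$. It is spanned by the products
$$\prod_{l=1}^j\big(\mathbf 1[a_l\in J]-\mathbf 1[b_l\in J]\big),$$
with all $a_l,b_l$ distinct. Expanding these products represents each $c\in V_j$ as $c(J)=\sum_{A\subseteq J,\,|A|=j}c_A$, with well-defined coefficients. They satisfy
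$$\|c\|^2=\nu_j\sum_Ac_A^2,\qquad\nu_j=\frac{(T)_j(N-T)_j}{(N)_{2j}},\tag{7}$$
$$\mathbb E[c(J)\mid U\subseteq J]=\frac{(N-T)_j}{(N-|U|)_j}\sum_{A\subseteq U}c_A\qquad(|U|\le T).\tag{8}$$

It suffices to check these formulas on one product, by Schur's lemma for (7) and by linearity for (8). A product has $2^j$ coefficients equal to $\pm1$, and it is nonzero with probability $2^j\nu_j$. This gives (7). Both sides of (8) vanish unless $U$ contains exactly one element of each pair. In that case the ratio is the conditional probability that $J$ avoids the other $j$ elements.

**Fact A.3** (Krawtchouk decay [HKS14])**.** There is an absolute constant $c_0>0$ such that, if $w\in\{\pm1\}^N$ has $l$ negative entries, then
$$\big|\mathbb E_{|S|=k}\,w_S\big|\le\exp\big(-c_0\min\{k,N-k\}\min\{l,N-l\}/N\big).$$
The cited bound is for $k,l\le N/2$. Complementing $S$ or negating $w$ gives the other cases.

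**Fact A.4** (Markov's inequality for polynomials)**.** A real polynomial $q$ of degree at most $K$ satisfies $\max_{[0,1]}|q'|\le2K^2\max_{[0,1]}|q|$.

**Fact A.5.** For $0<\alpha\le1$, with probability at least $0.99$, $O(N\log(2/\alpha))$ samples leave fewer than $\alpha N$ entries unseen. This holds because the expected unseen fraction after $T$ samples is at most $e^{-T/N}$.
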